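# The Optimal Accuracy of Differentially Private Decentralized Learning on Non-IID Data with Unequal Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a decentralized learning system differ in their data distributions, dataset sizes, gradient variances and privacy budgets. We determine how accurately they can find a stationary point of their joint empirical objective when all their messages must be differentially private. We assume only smooth local objectives, bounded variance and bounded heterogeneity. Individual losses need be neither Lipschitz nor smooth. For targets below the heterogeneity level, one explicit function of the parameters decides, up to polylogarithmic factors, whether the target is attainable. The upper bound comes from an algorithm that splits each local gradient into scales and lets the agents for whom a scale is most expensive stay silent at that scale. The lower bound holds for every protocol, with unlimited computation and communication, already for two agents and polylogarithmic dimension. With large datasets, the optimal squared gradient norm is $\tilde\Theta((L\Delta d/N)^{1/3}\bar y^{4/3})$, where $\bar y$ is the arithmetic mean of $\xi_i/\sqrt{D_i\epsilon_i}$ over the agents.

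## I. Introduction

Decentralized learning lets a network of agents fit a common model without a server [2]. Raw data never leave an agent, but the messages computed from them can be intercepted. Differential privacy (DP) limits what these messages reveal, at a cost in accuracy.

One difficulty in quantifying this cost is heterogeneity. Local gradients can point in very different directions, and an agent with few records or a strict budget needs much more noise than its peers. A second difficulty is that gradients are usually unbounded, so the clipping required for privacy introduces bias.

Yuan, Xiao, Wang and Li [1] analyze their algorithm DPDL under smoothness $L$, variance $\xi^2$ and heterogeneity $\kappa^2$. Their Theorem 2 requires the step size to exceed a constant determined by the momentum. Its bound therefore retains terms in $\xi^2$, $\kappa^2$ and the clipping threshold $C$ that do not vanish as the datasets grow. Their Corollary 1 states a squared gradient norm of $O(1/(N\epsilon)+C^2d/T)$, using a step size that violates this requirement for large $T$. The attainable accuracy under their assumptions is thus left open.

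In this paper we determine that accuracy, and we let the variance and the privacy budget depend on the agent. Our contributions are the following.

- We define an explicit function $\Psi$ and give a private algorithm that reaches gradient norm $\tilde O(\alpha)$ on any connected graph whenever $\Psi(\alpha)\le1$.
- We prove that every private protocol has error $\tilde\Omega(\alpha)$ whenever $\Psi(\alpha)\ge1$. In particular, a dimension-free limit $O(1/(N\epsilon))$ is impossible against an eavesdropper.
- We evaluate $\Psi$. For $N$ equal agents with $D$ records each, the optimal squared gradient norm in the principal regime is $\tilde\Theta((L\Delta\xi^4d/(ND^2\epsilon^2))^{1/3})$, where $\Delta$ is the initial optimality gap. For unequal agents, the rate depends on an average over the agents rather than on the smallest dataset.

The bounds match when $\alpha$ is below $\kappa$ by a polylogarithmic factor, $d$ and each $D_i\epsilon_i$ are at least polylogarithmic, and $\delta$ is a sufficiently small inverse polynomial. We do not claim optimality for nearly IID data. The results are theoretical, and we have not optimized constants or logarithmic exponents.

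Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV describes the algorithm, Sec. V states the results, and Sec. VI concludes. All proofs are in the appendices.

## II. Related Literature

Decentralized SGD was analyzed in [2]. Cross-gradient aggregation [3], on which DPDL builds, addresses non-IID data. Agent-dependent variances are studied without privacy in [4].

Private decentralized methods for nonconvex objectives include PORTER [5], PrivSGP-VR [6] and PRDO [7]. PRDO needs no uniform heterogeneity bound, but assumes smooth individual losses and inactive clipping. Clip21-SGD2M [8] allows arbitrary heterogeneity under sub-Gaussian noise. The work closest to ours is that of Lowy, Ghafelebashi and Razaviyayn [9], which builds on [10]. For equal agents with Lipschitz and smooth individual losses, they obtain gradient norm $\tilde O((\sqrt d/(\sqrt ND\epsilon))^{2/3})$ and a non-matching lower bound. Their upper bound does not apply under the assumptions of [1]. Secretly correlated noise [11] and restricted views [12] concern weaker adversaries than ours.

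Our algorithm uses private Huber means [13], a sparse-vector test of concentration [14], dyadic aggregation of gradient differences [10], [15], and lazy reporting [16]. It differs from these in tying the robustness threshold, the reporting period and the set of silent agents to a common scale.

Our lower bound hides a descending route, as the oracle lower bounds [17], [18] do; the latter also uses a multiscale construction. We split the route between agents by a Gaussian analogue of the index gadget from query-to-communication lifting [19]. Communication lower bounds for local search appear in [20], and [21] connects communication complexity with local privacy. Lemma 3 adapts the Fisher information arguments of [22], [23]. Rare large records are a standard source of hardness under moment assumptions [24].

## III. System Model and Preliminary

### A. Decentralized Learning

There are $N\ge2$ agents on a connected undirected graph. Agent $i$ holds a dataset $\mathcal D_i$ of $D_i$ records. For a differentiable loss $F$, let
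$$f_i(x)=\frac1{D_i}\sum_{\zeta\in\mathcal D_i}F(x;\zeta),\qquad \mathcal F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^d .$$
The goal is to output $\hat x$ with $\|\nabla\mathcal F(\hat x)\|$ small.

In a *protocol*, the agents take turns sending finitely many messages, possibly empty. Each message is an arbitrary measurable function of the sender's dataset, its independent private randomness, and the earlier messages. The *transcript* $\Pi$ lists all messages, and $\hat x$ is a function of $\Pi$.

### B. Differential Privacy

**Definition 1.** Let $\epsilon_i\in(0,1]$ and $\delta\in(0,1)$. A protocol is *private* if replacing one record of any agent $i$, in arbitrary datasets, changes the transcript from $\Pi$ to some $\Pi'$ with
$$\Pr(\Pi\in E)\le e^{\epsilon_i}\Pr(\Pi'\in E)+\delta\quad\text{for all measurable }E .$$

**Fact 1** (AboveThreshold [25]). Add $\mathrm{Lap}(4/\epsilon)$ noise to a threshold. Add independent $\mathrm{Lap}(8/\epsilon)$ noise to each query in a sequence of queries of sensitivity 1. Reporting the comparisons up to the first exceedance is $(\epsilon/2,0)$-DP.

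**Fact 2** ([26]). Suppose the squared ratios of sensitivity to noise standard deviation, over an adaptive sequence of Gaussian mechanisms, sum to at most $\mu^2$. Then the sequence is $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-DP.

### C. The Cost of a Target Accuracy

Fix positive numbers $L,\Delta,\kappa,\xi_1,\dots,\xi_N$, whose roles are given in Sec. V-B, and a target $0<\alpha\le\min\{\kappa,\sqrt{L\Delta}\}$. For a scale $a>0$, let
$$s_i(a)=\min\Big\{a,\ \frac{\xi_i+\xi_i^2/a}{D_i}\Big\}.$$
This will be the sensitivity of the part of $\nabla f_i$ that has size $a$. Let $\mathcal S(a)$ consist of the $\lfloor N\alpha/a\rfloor$ agents with the largest $s_i(a)/\epsilon_i$, with ties broken arbitrarily.

**Definition 2.** The *cost* of $\alpha$ is
$$\Psi(\alpha)=\sup_{\alpha\le a\le\kappa^2/\alpha}\ \Big(1+\frac{L\Delta}{\alpha a}\Big)\frac{d}{N^2\alpha^2}\sum_{i\notin\mathcal S(a)}\frac{s_i(a)^2}{\epsilon_i^2}.\tag{1}$$

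Let $\Gamma$ be the largest of $8$, $N$, $d$, all $D_i$, all $1/\epsilon_i$, and all ratios between two of $\alpha,\sqrt{L\Delta},\kappa,\xi_1,\dots,\xi_N$. Put $\lambda=\ln(\Gamma/\delta)$. Tildes hide fixed powers of $\lambda$.

## IV. Our Multiscale Private Learning Algorithm

Each iteration has three phases: a concentration test, reports at the scales that are due, and a normalized step. For a large absolute constant $c_1$, set
$$K=\Big\lfloor\log_2\frac{\kappa^2}{\alpha^2}\Big\rfloor,\quad a_k=2^k\alpha,\quad R=a_K,\quad T=\Big\lceil \frac{L\Delta}{\alpha^2}\Big\rceil+1,\quad \beta=c_1\lambda^2\alpha .$$
We write $\mathrm{clip}_C$ for projection onto the centered ball of radius $C$.

### A. Concentration Test

Let $Q_i(x)$ be the number of unordered pairs of records in $\mathcal D_i$ whose gradients at $x$ are more than $8\xi_i$ apart, divided by $D_i$. It has sensitivity at most 1. Throughout the run, agent $i$ maintains one instance of Fact 1 on these queries, with $\epsilon=\epsilon_i$ and threshold $D_i/32$.

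### B. Reporting by Scale

The *Huber mean* of $g_1,\dots,g_D$ with threshold $C$ is the least-norm minimizer of the convex function $\mathcal H$ with
$$\nabla\mathcal H(\mu)=-\frac1D\sum_n\mathrm{clip}_C(g_n-\mu).$$
For $0\le k\le K$, let $\mu_{i,k}(x)$ be the Huber mean of agent $i$'s gradients at $x$, with threshold $C_{i,k}=32(\xi_i+\xi_i^2/a_k)$. Put $u_{i,k}=\mathrm{clip}_R(\mu_{i,k})$ and $u_{i,K+1}=0$.

Write $[t]_k=2^k\lfloor t/2^k\rfloor$. When $2^k$ divides $t$, each agent $i\notin\mathcal S(a_k)$ reports
$$\mathrm{clip}_{2a_k}\big(u_{i,k}(x_t)-u_{i,k+1}(x_{[t]_{k+1}})\big)+\mathcal N(0,\sigma_{i,k}^2I),\tag{2}$$
where
$$\sigma_{i,k}=\frac{640\,s_i(a_k)}{\epsilon_i}\sqrt{(K+1)\lceil T/2^k\rceil\ln(4/\delta)} .$$
Thus large components are reported rarely, and the silent agents cause a bias of only $O(\alpha)$ at each scale.

### C. Model Update

The agents sum their latest reports along a breadth-first spanning tree and broadcast the result, so they all hold the same iterate. This takes a number of communication rounds proportional to the graph diameter.

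> **Algorithm 1.** Set $x_0=0$. For $t=0,\dots,T-1$:
> 1. Each agent tests $Q_i(x_t)$. If any test exceeds its threshold, output $x_t$.
> 2. For every $k\le K$ with $2^k\mid t$, the agents outside $\mathcal S(a_k)$ form the reports (2).
> 3. Let $v_t$ be $1/N$ times the sum of the latest reports, over all $k$ and $i\notin\mathcal S(a_k)$.
> 4. If $\|v_t\|\le4\beta$, output $x_t$. Otherwise set $x_{t+1}=x_t-(\alpha/L)\,v_t/\|v_t\|$.
>
> If the loop ends, output $x_T$.

## V. Theoretical Analysis

### A. Privacy Preservation

Privacy requires no assumption on the data.

**Theorem 1.** If $D_i\epsilon_i\ge c_1\lambda$ for all $i$, then Algorithm 1 is private.

The proof is in Appendix A.

### B. Convergence

We use the assumptions of [1], with one variance per agent.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz, and $\mathcal F(0)-\inf\mathcal F\le\Delta$.

**Assumption 2** (Variance and heterogeneity). For all $x$ and $i$,
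$$\frac1{D_i}\sum_{\zeta\in\mathcal D_i}\|\nabla F(x;\zeta)-\nabla f_i(x)\|^2\le\xi_i^2,\qquad \frac1N\sum_{j=1}^N\|\nabla f_j(x)-\nabla\mathcal F(x)\|^2\le\kappa^2 .$$

**Theorem 2.** Let Assumptions 1–2 and the condition of Theorem 1 hold. If $\kappa\ge c_1\lambda^2\alpha$ and $\Psi(\alpha)\le1$, then with probability at least $1-\delta$, Algorithm 1 outputs $\hat x$ with
$$\|\nabla\mathcal F(\hat x)\|\le5c_1\lambda^2\alpha .$$

The proof is in Appendix B.

### C. Optimality

The condition on $\Psi$ is also necessary, even on the complete graph.

**Theorem 3.** There is an absolute constant $c_2$ with the following property. Suppose $\Psi(\alpha)\ge1$, $d\ge(\ln\Gamma)^{c_2}$ and $\delta\le\Gamma^{-c_2}$. Then there is a loss $F$ such that, for every private protocol, some datasets satisfying Assumptions 1–2 give
$$\Pr\Big(\|\nabla\mathcal F(\hat x)\|\ge\frac{\alpha}{(\ln\Gamma)^{c_2}}\Big)\ge\frac1{100}.$$

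The proof is in Appendix C. Together, Theorems 2 and 3 place the optimal accuracy where $\Psi$ crosses 1. The following corollary, proved in Appendix D, locates this point in two cases.

**Corollary 1.**

(a) Suppose all agents have the same $D,\xi,\epsilon$, and $\kappa^2\ge2\alpha^2$. With $a_*=\min\{\xi/\sqrt D,\kappa^2/\alpha\}$,
$$\Psi(\alpha)\asymp\begin{cases}\dfrac{L\Delta d}{ND^2\epsilon^2}\Big(\dfrac{\xi^2}{\alpha^4}+\dfrac{\xi^4}{\alpha^6}\Big),&\alpha\ge\xi/\sqrt D,\\[2ex] \dfrac d{N\epsilon^2}\Big(\dfrac{L\Delta a_*}{\alpha^3}+\dfrac{a_*^2}{\alpha^2}\Big),&\alpha\le\xi/\sqrt D.\end{cases}$$

(b) For arbitrary agents, suppose $2N\alpha^2\le\min\{\kappa^2,L\Delta\}$ and $2N\alpha\le\min_i\xi_i$. Put
$$\bar y=\frac1N\sum_i\frac{\xi_i}{\sqrt{D_i\epsilon_i}},\qquad \Xi=\frac{L\Delta d\,\bar y^4}{N\alpha^6}.$$
Then $\min\{1,\ \Xi/(16(1+\ln N)^4)\}\le\Psi(\alpha)\le O(\Xi)$.

The principal regime mentioned in Sec. I is $\xi/\sqrt D\le\alpha\le\xi$. There the squared error decreases as $N^{-1/3}$, and further heterogeneity costs only logarithms. In part (a), $\kappa$ enters polynomially only when $\kappa^2/\alpha<\xi/\sqrt D$. Solving $\Xi=1$ in part (b) gives the rate in the abstract.

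## VI. Conclusion

Under smoothness, bounded variance and bounded heterogeneity, the function (1) characterizes the accuracy of private decentralized learning on non-IID data, for arbitrary dataset sizes, variances and budgets within the stated conditions. Targets above the heterogeneity level, larger $\delta$, and agents who share secrets in advance remain outside this characterization.

## Appendix A: Proof of Theorem 1

We first bound the sensitivity of the Huber mean on concentrated data, and then combine Facts 1 and 2.

**Lemma 1.** Call a list $g_1,\dots,g_D$ *concentrated at $c$* if at least 80% of its entries lie within $C/4$ of $c$.

(i) If two lists concentrated at $c$ differ in one entry, their Huber means differ by at most $2.5C/D$.

(ii) If a list has mean $\bar g$ and variance at most $\xi^2$, and $C\ge32\xi$, then its Huber mean is within $\xi^2/C$ of $\bar g$.

*Proof.* For a concentrated list, $\mathcal H$ is $0.8$-strongly convex on the ball of radius $3C/4$ about $c$, and $\|\nabla\mathcal H(c)\|\le0.8\cdot C/4+0.2C=0.4C$. So the minimizer is unique and lies within $1.25\|\nabla\mathcal H(c)\|\le C/2$ of $c$. Changing one entry changes $\nabla\mathcal H$ by at most $2C/D$, and strong convexity gives (i).

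In (ii), the list is concentrated at $\bar g$ by Chebyshev's inequality. Moreover,
$$\|\nabla\mathcal H(\bar g)\|\le \frac1D\sum_n(\|g_n-\bar g\|-C)_+\le\frac{\xi^2}{4C}.\qquad∎$$

*Proof of Theorem 1.* All messages are functions of the test outcomes and reports, so it suffices to protect these. Let $\mathcal D_i,\mathcal D_i'$ be neighbors. Consider a hybrid run in which agent $i$ tests with $\mathcal D'_i$ and reports with $\mathcal D_i$.

Fix a sequence of outcomes and reports. This fixes the iterates, and its density factors into a term for agent $i$'s tests and terms for everything else. By Fact 1, its density under $\mathcal D_i$ is at most $e^{\epsilon_i/2}$ times its hybrid density.

Now compare the hybrid with the run on $\mathcal D'_i$. All of agent $i$'s Laplace variables have magnitude below $D_i/128$, except with probability
$$(T+1)e^{-D_i\epsilon_i/1024}\le\frac\delta{4N}.\tag{3}$$
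Condition on such values. Every iterate that passes the test then has $Q_i\le D_i/20$ on $\mathcal D_i'$. Hence some gradient has at least 90% of the gradients within $8\xi_i\le C_{i,k}/4$ of it. Since $D_i\ge10$, the gradient lists of both datasets are concentrated there.

By Lemma 1(i) and the nonexpansiveness of clipping, the means of (2) in the two runs differ by at most
$$\min\{4a_k,\,5C_{i,k}/D_i\}\le160\,s_i(a_k).$$
Scale $k$ has at most $\lceil T/2^k\rceil$ reports, so Fact 2 applies with $\mu^2=\epsilon_i^2/(16\ln(4/\delta))$ and gives $(\epsilon_i/2,\delta/4)$-closeness. The total additive error is at most $e^{1/2}\delta/2\le\delta$. ∎

## Appendix B: Proof of Theorem 2

We show that $v_t$ tracks the mean of the clipped local gradients, and then that every step decreases $\mathcal F$.

Under Assumption 2, the squared distances between agent $i$'s gradients sum to at most $D_i^2\xi_i^2$ over unordered pairs. Hence $Q_i\le D_i/64$. By (3), no test stops the run, except with probability $\delta/4$.

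Let $u_i=\mathrm{clip}_R(\nabla f_i)$, which is $L$-Lipschitz. Lemma 1(ii) gives $\|u_{i,k}-u_i\|\le a_k/32$. Also $\|x_{[t]_k}-x_{[t]_{k+1}}\|\le a_k/L$. So the difference in (2) has norm at most $2a_k$ for $k<K$, and at most $R=a_K$ for $k=K$. The outer clipping is therefore inactive.

Summed over all $k$, these differences telescope to $u_{i,0}(x_t)$. Omitting $\mathcal S(a_k)$ changes their average over agents by at most $2\alpha$ per scale.

The reporting schedule does not depend on the data, so the Gaussian variables may be drawn in advance. Since $\lceil T/2^k\rceil\le1+3L\Delta/(\alpha a_k)$, the noise in $v_t$ has second moment at most
$$3\cdot640^2(K+1)^2\ln(4/\delta)\,\alpha^2\Psi(\alpha)=O(\lambda^3\alpha^2).$$
Put $\bar u=N^{-1}\sum_iu_i$. By Gaussian concentration, with probability at least $1-\delta/2$ we have $\|v_t-\bar u(x_t)\|\le\beta-\alpha$ in every iteration.

Write $g=\nabla\mathcal F(x_t)$. Note that $R\ge\kappa^2/(2\alpha)\ge32\kappa$ and $\kappa\ge\beta$. There are two cases.

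- If $\|g\|\le R/2$, then
$$\|\bar u(x_t)-g\|\le \frac1N\sum_i\big(\|\nabla f_i(x_t)-g\|-R/2\big)_+\le\frac{\kappa^2}{2R}\le\alpha .$$
So $\|v_t-g\|\le\beta$. If the algorithm stops, then $\|g\|\le5\beta$. Otherwise $\langle g,v_t/\|v_t\|\rangle\ge3\beta$.
- If $\|g\|>R/2$, then $\|v_t-\mathrm{clip}_R(g)\|\le\kappa+\beta\le2\kappa$. So $\|v_t\|\ge14\kappa$, the algorithm does not stop, and $\langle g,v_t/\|v_t\|\rangle\ge12\kappa\ge3\beta$.

Each step decreases $\mathcal F$ by at least $3\beta\alpha/L-\alpha^2/(2L)\ge\alpha^2/L$. Since $T\alpha^2/L>\Delta$, the algorithm stops in line 4 with $\|g\|\le5\beta$. ∎

## Appendix C: Proof of Theorem 3

Lemmas 2 and 3 turn $\Psi(\alpha)\ge1$ into a bound on the information that one group of agents can reveal. Lemma 4 builds a function whose near-stationary points all identify the end of a hidden route. Lemmas 5 and 6 split each bit of the route into an address, held by that group, and a table, held by the other agents. Lemmas 7–9 show that following the route requires revealing more addresses than the bound allows.

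The notation of Sec. IV is not used here. Let $b=\lceil c_0\log_2\Gamma\rceil$ for a large absolute constant $c_0$. Exponents in $b^{O(1)}$ are absolute, and $o(1)$ terms can be made smaller than any fixed constant by increasing $c_0$. We take $P$ to be a sufficiently large fixed power of $b$, and choose $c_2$ last. We may thus assume that $\delta\le2^{-20b}$, and that $d$ exceeds $P^2$ and any other required power of $b$.

Besides Gaussian concentration and Dudley's bound, we use four standard inequalities [27], [28].

- *Log-Sobolev:* under the standard Gaussian law, smooth $f>0$ satisfy $\mathbb E[f\ln(f/\mathbb Ef)]\le\frac12\mathbb E[\|\nabla f\|^2/f]$.
- *Donsker–Varadhan:* $s\,\mathbb P(E)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+e^s\mathbb Q(E)$ for $s>0$.
- *Ville:* a nonnegative martingale of mean 1 ever exceeds $s$ with probability at most $1/s$.
- *Davis:* a real martingale started at 0, with increments $\Delta_r$, satisfies $\mathbb E|\sum_r\Delta_r|\le O(1)\,\mathbb E(\sum_r\Delta_r^2)^{1/2}$.

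### 1. The Datasets

Put $\alpha'=\alpha/P$.

**Lemma 2.** There are a scale $a\in[\alpha',\min\{\kappa^2/\alpha',2N\alpha'\}]$, a partition of the agents into $\mathcal A,\mathcal B$ with $|\mathcal B|=\lfloor N/2\rfloor$, and weights $g_i\in(0,a]$ such that
$$\frac{N\alpha'}2\le\sum_{i\in\mathcal A}g_i\le N\alpha',\qquad \sum_{i\in\mathcal A}\frac{g_i^2\epsilon_i^2}{s_i(a)^2}\le\frac{2md}{P^2},\qquad\text{where } m=1+\frac{L\Delta}{\alpha'a}.$$

*Proof.* Let $e_i=s_i(a)^2/\epsilon_i^2$, and let $Z$ be their sum without the $n=\lfloor N\alpha'/a\rfloor$ largest terms. Since $\Psi(\alpha)\ge1$ and $\alpha'\le\alpha$, some $a\in[\alpha,\kappa^2/\alpha]$ satisfies $mdZ\ge(PN\alpha')^2/2$.

If $a>2N\alpha'$, replace it by $2N\alpha'$. This keeps $n=0$ and increases $m$. Either some $s_i$ now equals $2N\alpha'$, or no $s_i$ has decreased. As $d\ge P^2$, the inequality persists in both cases.

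The numbers $\min\{a,N\alpha'e_i/Z\}$ sum to at least $N\alpha'$. Indeed, either the largest $n+1$ of them equal $a$, or those outside the largest $n$ sum to $N\alpha'$. Scale them down to weights $g_i$ with sum $N\alpha'$. Then $\sum_i g_i^2/e_i\le(N\alpha')^2/Z\le2md/P^2$. Let $\mathcal A$ hold the $\lceil N/2\rceil$ largest weights. ∎

Give each agent an amplitude $G_i$, a probability $p_i$ and a noise level $\sigma_i\le P^{-1/2}$:
$$\begin{aligned} i\in\mathcal A:&\quad G_i=\max\{g_i,D_is_i(a)\},&&p_i=g_i/G_i,&&\sigma_i=D_is_i(a)/(G_i\sqrt P);\\ i\in\mathcal B:&\quad G_i=\alpha',&&p_i=1,&&\sigma_i=\min\{1,\xi_i/\alpha'\}/\sqrt P.\end{aligned}$$
The numbers $m$, $d$ and $\sum_i(D_i/\sigma_i)^2$ are $\Gamma^{O(1)}$, and hence at most $2^{b/8}$.

The groups $\mathcal A$ and $\mathcal B$ have parameter vectors $X$ and $H$ respectively, each of dimension at most $2^{8b}$. Given these, all records are independent. A record of agent $i$ is *live* with probability $p_i$ and blank otherwise. A live record consists of $i$ and a vector $z$, equal to the group's parameter plus $\mathcal N(0,\sigma_i^2I)$ noise.

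Let $\hat g_i$ be $G_i$ times the fraction of agent $i$'s records that are live, and let $\hat g=\sum_{i\in\mathcal A}\hat g_i$. If $p_i<1$, each live record contributes $s_i(a)\le a$ to $\hat g_i$. Hence $\mathrm{Var}\,\hat g\le a\,\mathbb E\hat g\le4(\mathbb E\hat g)^2$. The Paley–Zygmund, Markov and Chernoff inequalities show that, with probability at least $1/20-o(1)$,
$$N\alpha'/4\le\hat g\le bN\alpha'\qquad\text{and}\qquad\hat g_i\le ba\ \text{ for all }i.\tag{4}$$

### 2. Information in a Private Transcript

Let $\Pi_r$ denote the first $r$ messages. For fixed parameters, the agents' datasets and seeds are independent across agents. By induction on $r$ they remain so given $\Pi_r$, and each message changes only its sender's conditional law.

Consequently, the density of $\Pi_r$ relative to its law at parameters $(0,0)$ has one factor per agent. That factor is the conditional expectation of the agent's Gaussian likelihood ratio. It is positive, smooth in the parameter, and changes only when the agent speaks. Group the factors as $\mathcal L^A_r(X)\mathcal L^B_r(H)$, and put
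$$S^A_r=\nabla\ln\mathcal L^A_r(X),\qquad S^B_r=\nabla\ln\mathcal L^B_r(H).$$
For fixed $(X,H)$ these are martingales started at 0, being conditional expectations of the scores of the datasets. We omit $r$ for the full transcript.

**Lemma 3.** For every fixed $(X,H)$,
$$\mathbb E\|S^A\|^2\le I_A:=2md/P+1,\qquad \mathbb E\|S^B\|^2\le I_B:=2^{b/8}+1.$$

*Proof.* Fix one record of agent $i$. Let $Z$ be its standardized Gaussian noise if it is live, and 0 otherwise. Let $Z'$ be an independent copy. Put $\mu=\mathbb E[Z\mid\Pi]$, $Y=\langle\mu,Z\rangle$ and $Y'=\langle\mu,Z'\rangle$. Then $V:=\mathbb E\|\mu\|^2=\mathbb EY$.

By privacy, the laws of $Y$ and $Y'$ are $(\epsilon_i,\delta)$-close. Since $Y'$ is symmetric, for $y>0$,
$$\Pr(Y>y)-\Pr(Y<-y)\le(e^{\epsilon_i}-e^{-\epsilon_i})\Pr(Y'>y)+2\delta .$$
We have $\mathbb EY'_+\le p_i\sqrt{V/(2\pi)}$ and $\mathbb EY^2\le\mathbb E\|Z\|^4\le3n^2$, where $n=2^{8b}$. Integrate up to $y=n/\sqrt\delta$ and bound the remaining tail by the second moment. This gives $V\le p_i\epsilon_i\sqrt V+5n\sqrt\delta$, so $V\le p_i^2\epsilon_i^2+10n\sqrt\delta$.

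Agent $i$'s score is $\sigma_i^{-1}$ times a sum of $D_i$ such vectors $\mu$. The scores of different agents are orthogonal, because their martingales move at different times. So a group's score has second moment at most $\sum_i(D_ip_i\epsilon_i/\sigma_i)^2+1$, with the sum taken over that group. For $\mathcal B$ this is at most $I_B$. For $\mathcal A$, apply Lemma 2. ∎

### 3. A Function with a Hidden Route

Assume $m\ge4$ until the last part of the proof. Choose $K\ge1$ such that $M=3\cdot2^K-2$ satisfies $M\le m\le3M$. Define sequences
$$\Sigma_0=(1),\qquad \Sigma_k=(2^k,\Sigma_{k-1},\Sigma_{k-1},2^k),\qquad(\ell_1,\dots,\ell_M)=\Sigma_K,$$
and set $\ell_t=2^K$ for all other integers $t$. We call $t\in[M]$ a *station* of scale $\ell_t$. Consecutive scales differ by a factor of at most 2.

Let $t^+$ be the first index after $t$ with scale at least $\ell_t$. Define
$$h_t=\ell_t+\sum_{s\ge1:\ s^+=t}h_s .$$
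Unfolding this recursion, $h_t$ sums the scales of distinct stations within a run of scales at most $\ell_t=2^k$. Such a run lies inside a copy of $(\Sigma_k,\Sigma_k)$, and $\Sigma_k$ sums to $(2k+1)2^k$. Hence $h_t\le b\ell_t$. Informally, station $t$ stores a depth $h_t$ until $t^+$ takes it over, which lets us reuse coordinates.

**Clock.** Fix a smooth $\chi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has positive derivative in between. Let $\tau_1=0$ and $\tau_{t+1}=\tau_t+\ell_t$ for all integers $t$. For a real variable $\tau$, put
$$\chi_t(\tau)=\chi\Big(\frac{\tau-\tau_{t-1}}{\tau_{t+1}-\tau_{t-1}}\Big),\qquad e_t=\chi_{t-2}-\chi_{t+2}.$$
Then $\chi_t\ge\chi_{t+1}$, and $e_t=1$ on $[\tau_{t-1},\tau_{t+1}]$. On $[\tau_t,\tau_{t+1}]$, only $\chi'_t$ and $\chi'_{t+1}$ can be nonzero, and one of the two corresponding arguments of $\chi$ lies in $[1/6,5/6]$. So on that interval, for an absolute constant $c>0$,
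$$\ell_t\chi_t'+\ell_{t+1}\chi_{t+1}'\ge c.\tag{5}$$

**Registers.** For each scale take 12 variables in $\mathbb R^b$, called *registers*, and assign them cyclically to the stations of that scale. Let $y$ collect $\tau$ and all registers. Let $y_t$ be the register of station $t$ divided by $\ell_t$.

If $t<t'$ share a register, then $t'\ge t^++11$. Their *windows*, defined for station $t$ as $[\tau_{t-5},\tau_{t^++4}]$, are therefore disjoint. Station 1 shares its register with no other station.

**The function.** Fix three smooth functions with bounded second derivatives:

- $\mathrm{sat}:\mathbb R\to[-3,3]$ is odd, nondecreasing, and the identity on $[-2,2]$.
- $\omega$ is even and convex, vanishes on $[-1,1]$, and has slope 1 on $[2,\infty)$.
- $\Omega$ is convex, vanishes on $[\tau_1+1,\tau_M-1]$, and has slope $-1$ below $\tau_1$ and slope 1 above $\tau_M$.

A *route* is a sequence $c_1,\dots,c_M\in\{\pm1\}^b$ with $c_1=(1,\dots,1)$. Put
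$$A_t=\prod_{n=1}^b\chi(2c_{t,n}y_{t,n}-1),\qquad B_t=\sum_{n=1}^b\big(3+\mathrm{sat}(c_{t,n}y_{t,n})\big),\qquad B_0=B_{M+1}=0 .$$
With $\nu=b^{-2}$, define
$$\Phi=\Phi_0-\sum_{t=1}^MA_t\Big[h_t(\chi_t-\chi_{t^+})+\nu\ell_te_t(B_{t-1}+B_{t+1})\Big].$$
Here $\Phi_0$ is $\Omega(\tau)+\frac12\sum_{t=1}^M\ell_t\chi_t-\ell_1B_1$, plus a term $\ell\,\omega(z/\ell)$ for each coordinate $z$ of each register of scale $\ell$. It does not depend on the route.

**Lemma 4.** If $\|\nabla\Phi(y)\|<\nu^2/2$, then $\mathrm{sign}(y_M)=c_M$.

*Proof.* Suppose $\tau$ lies in the window of $t$ and $A_t<1$. Then some $z=c_{t,n}y_{t,n}$ is less than 1. The terms that belong to other stations using this register vanish at time $\tau$, and all remaining terms are nonincreasing in $z$ on $(-\infty,1)$.

If $z\le-2$, the $\omega$ term has slope $-1$ in the corresponding unscaled coordinate. If $-2<z<1$, a neighbor $t'=t\pm1$ with $e_{t'}=1$ contributes slope at most $-\nu A_{t'}/2$. By the gradient bound, a neighbor with $e_{t'}=1$ and $A_{t'}\ge\nu$ therefore forces $A_t=1$. In the same way, the term $-\ell_1B_1$ forces $A_1=1$ for every $\tau$.

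Consequently, for $\tau\in[\tau_t,\tau_{t+1}]$ with $1\le t<M$, either $A_t=A_{t+1}=1$ or both are below $\nu$.

Suppose now that $A_M=0$. At most seven of the $e_t'$ are nonzero at any time, and $\ell_t|e_t'|=O(1)$. Hence
$$\partial_\tau\Phi=\Omega'+\sum_{t=1}^M\chi_t'\Theta_t+O(\nu b),\qquad \Theta_t=\frac{\ell_t}2-h_tA_t+\sum_{s^+=t}h_sA_s .$$
If $A_t=1$, then $\Theta_t\le-\ell_t/2$. If $A_t<\nu$, then $\Theta_t\ge\ell_t/4$. There are four cases.

- $\tau\in[\tau_t,\tau_{t+1}]$ and $A_t=A_{t+1}=1$. Then $t\le M-2$, so $\Omega'\le0$, and (5) gives $\partial_\tau\Phi\le-c/2+o(1)$.
- $\tau\in[\tau_t,\tau_{t+1}]$ and $A_t,A_{t+1}<\nu$. Then $t\ge2$, so $\Omega'\ge0$ and $\partial_\tau\Phi\ge c/4-o(1)$.
- $\tau\le\tau_1$. Then $\partial_\tau\Phi\le-1+o(1)$.
- $\tau\ge\tau_M$. Then $\partial_\tau\Phi\ge1-o(1)$.

Each case contradicts the gradient bound. Hence $A_M>0$, which implies the claim. ∎

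**Encoding the route by bits.** After expanding $B_{t\pm1}$, the $t$-th summand of $\Phi$ is a sum of terms that each depend on $c_t$ and on at most one bit of $c_{t\pm1}$. Summing over the possible values of these gives
$$\Phi=\Phi_0+\sum_{j\in\mathcal J}w_j\ell_j\psi_j,\qquad w_j\in\{0,1\},$$
where the $\psi_j$ do not depend on the route.

An index $j=(t,\gamma,\iota)$ has scale $\ell_j=\ell_t$, a label $\gamma\in\{\pm1\}^b$, and one of at most $4b+1$ slots $\iota$. One slot carries the $h_t$ term. Each other slot names a neighbor, a coordinate and a sign. We have $w_j=1$ exactly when $\gamma=c_t$ and the named bit, if any, has the named sign. The set $\mathcal J_t$ of indices of station $t$ with $w_j=1$ is nonempty and is determined by $c_{t-1},c_t,c_{t+1}$.

A *channel* is a pair consisting of a register and a slot. There are $O(b^2)$ channels, and each index belongs to one. Define
$$E_j=(\chi_{t-4}-\chi_{t^++3})\prod_{n=1}^b\chi(4\gamma_ny_{t,n}-1)\in[0,1].$$
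Then $E_j=1$ on the support of $\psi_j$, and the $E_j$ of one channel have disjoint supports. Every factor of $E_j$ or $\psi_j$ varies at scale at least $\ell_j/16$, and $h_t\le b\ell_t$. So their derivatives of order $n\le2$ have norm at most $b^{O(1)}\ell_j^{-n}$.

### 4. Splitting the Function Between the Groups

Let $q=\lfloor d/b^3\rfloor$ and $\eta=2^{-b}$.

**Lemma 5.** There is a map $\phi$ from $\mathbb R^q$ to the unit sphere in dimension $2^{6b+1}$ whose first three derivatives have norm at most $b^{O(1)}$, such that for $v\sim\mathcal N(0,I/q)$ and every unit vector $e$,
$$\Pr\big(|\langle e,\phi(v)\rangle|>\eta\big)\le \exp(-6q).$$

*Proof.* We use random Fourier features. Draw $n=2^{6b}$ independent vectors $\theta_l\sim\mathcal N(0,\exp(34)\,bI)$, and put
$$\phi(z)=n^{-1/2}\big(\cos\langle\theta_l,z\rangle,\ \sin\langle\theta_l,z\rangle\big)_{l\le n}.$$
The $k$-th derivative along a unit vector $u$ has squared norm $n^{-1}\sum_l\langle\theta_l,u\rangle^{2k}$. For $k\le3$, the tensor $n^{-1}\sum_l\theta_l^{\otimes2k}$ has expected squared Frobenius distance at most $b^{O(1)}q^6/n=o(1)$ from its mean. So the derivative bounds hold with probability $1-o(1)$.

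For independent $v,v'$, bounding the Gaussian density by its maximum gives $\Pr(\|v-v'\|\le e^{-16})\le e^{-15q}$. At larger distances, the mean of $\langle\phi(v),\phi(v')\rangle$ over the $\theta_l$ is $\exp(-e^{34}b\|v-v'\|^2/2)\le\eta^2/4$. By Hoeffding's inequality, a deviation above $\eta^2/4$ has probability at most $2e^{-n\eta^4/32}\le e^{-15q}$. By Markov's inequality, we can thus fix the $\theta_l$ so that the derivative bounds hold and
$$\Pr\big(|\langle\phi(v),\phi(v')\rangle|>\eta^2/2\big)\le e^{-14q}.$$

Let $p$ be the probability in the lemma. Let $f(v)$ be the sign of $\langle e,\phi(v)\rangle$ on that event and 0 elsewhere. Then
$$p^2\eta^2\le\|\mathbb E f(v)\phi(v)\|^2\le p^2\eta^2/2+\exp(-14q),$$
which gives $p\le\exp(-6q)$. ∎

Given $w\in[0,1]^{\mathcal J}$, draw independent standard Gaussian vectors $X_j\in\mathbb R^q$ and $W_j\in\mathbb R^{2^{6b+1}}$. Define the *address* $v_j$ and the *table* $H_j$ by
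$$v_j=X_j/\sqrt q,\qquad H_j=W_j+\sqrt q\,(w_j-1)\phi(v_j).\tag{6}$$
The parameters of the two groups are $X=(X_j)$ and $H=(H_j)$.

Give each channel $k$, whose scale we write as $\ell_k$, a variable $u_k\in\mathbb R^q$. The pair $(y,u)$ has at most $d$ coordinates, and unused coordinates are ignored. Put
$$V_k(y)=\sum_{j\in k}E_j(y)v_j,\qquad \widehat H_j(z)=1+q^{-1/2}\chi(9-\|z\|^2)\langle H_j,\phi(z)\rangle .$$
With $\rho(z)=\sqrt{1+\|z\|^2}-1$ and $\Lambda$ a large fixed power of $b$, define
$$F^A_X=\Lambda\sum_k\ell_k\,\rho\big(u_k/\ell_k-V_k(y)\big),\qquad F^B_H=\Phi_0(y)+\sum_k\sum_{j\in k}\ell_k\psi_j(y)\widehat H_j(u_k/\ell_k).$$
For a live record with vector $z$, let $F_z$ be its group's function with $z$ in place of the parameter.

**Lemma 6.** Let $w$ encode a route. With probability $1-o(1)$, the following hold, with exponents independent of $P$.

(i) For every live record $z$ of agent $i$, the gradient and Hessian of $F_z$ are bounded by $b^{O(1)}$, and $F_z(0)-\inf F_z\le b^{O(1)}M$. Moreover, $\nabla F_z$ is everywhere within $b^{O(1)}\sigma_i$ of $\nabla F_X^A$ or $\nabla F_H^B$, according to the group.

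(ii) For all $s\ge1/2$, we have $\|s\nabla F^A_X+\nabla F^B_H\|\ge b^{-O(1)}$ wherever $\mathrm{sign}(y_M)\ne c_M$.

*Proof.* The vectors $X$, $W$ and the standardized record noises consist of at most $2^{2b}$ Gaussian blocks. An address block has norm at most $2\sqrt q$, except with probability $e^{-q/2}$.

For a table block $Z$, consider the directional derivatives of $\langle Z,\phi(z)\rangle$ of order at most 2, for $\|z\|\le3$. They form Gaussian processes on bounded subsets of $\mathbb R^{2q}$. By Lemma 5, their variances are at most $b^{O(1)}$ and their canonical metrics are $b^{O(1)}$-Lipschitz. Dudley's bound and Gaussian concentration bound their suprema by $b^{O(1)}\sqrt q$, except with probability $e^{-q}$.

Finally, $|\langle W_j,\phi(v_j)\rangle|\le b$, except with probability $2e^{-b^2/2}$. By a union bound, all these events hold with probability $1-o(1)$. Then each $\widehat H_j$ and its first two derivatives are bounded by $b^{O(1)}$, and $|\widehat H_j(v_j)-w_j|\le b/\sqrt q$.

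For (i), record noise moves each address by at most $2\sigma_i$. It moves each $\widehat H_j$, and its first two derivatives, by at most $b^{O(1)}\sigma_i$. At most one index per channel contributes at any point, so the product and chain rules give the derivative claims. For the gap, the $\rho$, $\omega$ and $\Omega$ terms are nonnegative and total at most $b^{O(1)}M$ at the origin. The other terms total at most $b^{O(1)}M$ in absolute value everywhere.

For (ii), suppose the gradient has norm $\varepsilon\le1$ at $(y,u)$. Put $z_k=u_k/\ell_k-V_k(y)$. Each channel $k$ falls into one of two cases.

- The point $y$ lies in the support of no $\psi_j$ with $j\in k$. Then $F^B_H$ is locally independent of $u_k$, so $s\Lambda\|\nabla\rho(z_k)\|\le\varepsilon$. The channel contributes at most $\ell_k\|DV_k\|\varepsilon\le b^{O(1)}\varepsilon$ to the $y$-gradient.
- The point $y$ lies in the support of $\psi_j$ for some $j\in k$. Then $E_j$ attains its maximum 1, so $V_k=v_j$ and $DV_k=0$. The $u_k$-gradient gives $s\Lambda\|\nabla\rho(z_k)\|\le b^{O(1)}$. For large $\Lambda$ this implies $\|z_k\|\le b^{O(1)}/\Lambda$, and hence $|\widehat H_j(u_k/\ell_k)-w_j|\le b^{O(1)}/\Lambda+b/\sqrt q$.

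Therefore $\|\nabla\Phi(y)\|\le b^{O(1)}(\varepsilon+1/\Lambda+q^{-1/2})$, with an exponent independent of $\Lambda$. Choose $\Lambda$ large and apply Lemma 4. ∎

### 5. A Private Protocol Cannot Follow the Route

Let $\mathbb P_w$ be the joint law of $(X,H,\Pi)$ under (6). Put
$$R_{j,r}(x)=\frac{\mathcal L^A_r(x,X_{-j})}{\mathbb E_{x'}\mathcal L^A_r(x',X_{-j})},\qquad T_j=\min\{r:R_{j,r}(X_j)>e^{3q}\},$$
where $x'$ is standard Gaussian and $\min\emptyset=\infty$. We say that $j$ is *opened* if $T_j<\infty$. The time $T_j$ is a function of $(X,\Pi)$ that does not involve $w$. When it is finite, message $T_j$ is sent by an agent of $\mathcal A$.

Let $\mathbb P^j_w$ be the law obtained by resetting $w_j$ to 1. Under it, $X_j$ is independent of $(X_{-j},H)$. Hence $R_{j,r}$ is the density of $X_j$ given $(X_{-j},H,\Pi_r)$, relative to the standard Gaussian.

The two laws differ by a Gaussian mean shift of norm at most $\sqrt q$, whose likelihood ratio has second moment at most $e^q$. By Cauchy–Schwarz,
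$$\mathbb E_w|Y|\le e^{q/2}(\mathbb E^j_wY^2)^{1/2}\tag{7}$$
for every function $Y$ of $(X,H,\Pi)$ and of independent auxiliary variables.

**Lemma 7.** For $w\in\{0,1\}^{\mathcal J}$, the expected number of opened indices is at most $2^{b/2}$. The expected number of opened indices with $w_j=1$ is at most $2(I_A+1)/q$.

*Proof.* Let $X'_j$ be an independent copy of $X_j$. Under $\mathbb P_w^j$, given $(X'_j,X_{-j},H)$, the process $R_{j,r}(X_j')$ is a likelihood ratio martingale. By Ville's inequality, it ever exceeds $e^{3q}$ with probability at most $e^{-3q}$. By (7), the same event has $\mathbb P_w$-probability at most $e^{-q}$.

Apply the Donsker–Varadhan inequality to the laws of $(X_j,X_{-j},W,\Pi)$ and $(X_j',X_{-j},W,\Pi)$. This gives
$$\frac q2\,\mathbb P_w(T_j<\infty)\le I(X_j;\Pi\mid X_{-j},W)+e^{-q/2}.$$

Next apply the log-Sobolev inequality in $X_j$ to $\mathcal L^A(X)\mathcal L^B(H)$, with $H$ given by (6), and integrate over transcripts, $X_{-j}$ and $W$. The mutual information is at most
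$$\tfrac12\mathbb E_w\big\|S^A_{(j)}+(w_j-1)D\phi(v_j)^{\top}S^B_{(j)}\big\|^2\le\mathbb E_w\|S^A_{(j)}\|^2+(1-w_j)b^{O(1)}\mathbb E_w\|S^B_{(j)}\|^2,$$
where $(j)$ selects block $j$. Sum over the relevant indices, using Lemma 3 and $|\mathcal J|e^{-q/2}\le1$. ∎

**Lemma 8.** Let $E$ be an event that, for each fixed $X$, is determined by the transcript stopped at $T_j$. Changing $w_j$ from 0 to 1 changes $\mathbb P_w(E)$ by at most $2^{-b/2}$.

*Proof.* Let $w_j$ vary in $[0,1]$, and let $\Delta_r$ be block $j$ of $S^B_r-S^B_{r-1}$. Differentiate with $X$ and $W$ fixed, and condition the score on the stopped transcript. This gives
$$\Big|\frac{\partial\mathbb P_w(E)}{\partial w_j}\Big|\le\sqrt q\ \mathbb E_w\Big|\sum_{r\le T_j}\langle\Delta_r,\phi(v_j)\rangle\Big| .$$
Since $\Delta_{T_j}=0$, Davis's inequality bounds the right side by $O(\sqrt q)\,(\eta\sqrt{I_B}+\mathbb E_w\sqrt Y)$, where
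$$Y=\sum_{r<T_j}\|\Delta_r\|^2\,\mathbf 1\big\{|\langle\Delta_r,\phi(v_j)\rangle|>\eta\|\Delta_r\|\big\}.$$

Under $\mathbb P^j_w$, condition on $(X_{-j},H,\Pi_r)$, which fixes $\Delta_r$. On the event $r<T_j$, the conditional density of $X_j$ is at most $e^{3q}$. Lemma 5 then gives
$$\mathbb E^j_wY\le e^{3q}e^{-6q}\sum_r\mathbb E_w^j\|\Delta_r\|^2\le e^{-3q}I_B .$$
By (7), $\mathbb E_w\sqrt Y\le e^{-q}\sqrt{I_B}$. The derivative is therefore $O(\sqrt{qI_B}\,\eta)\le2^{-b/2}$. ∎

**Lemma 9.** Let $w$ encode a uniformly random route. Every guess $\hat c$ computed from $\Pi$ satisfies $\Pr(\hat c=c_M)=o(1)$.

*Proof.* Put $U_t=\min_{j\in\mathcal J_t}T_j$. By Lemma 7 and Markov's inequality, the probability that $U_t<\infty$ for all $t<M$ is at most
$$\frac{2(I_A+1)}{q(M-1)}=O(b^3/P+1/q)=o(1).$$

Fix $t<M$ and let $U=\min_{t'\ge t}U_{t'}$. Let $E$ be the event that either $U=U_{t'}<\infty$ for some $t'>t$, or $U=\infty$ and $\hat c=c_M$. It contains the event $\{U_t=\infty,\ \hat c=c_M\}$.

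For a fixed route and fixed $X$, the event $E$ is determined by the transcript stopped at $U$. Also, $U\le T_j$ for all $j\in\bigcup_{t'\ge t}\mathcal J_{t'}$. By Lemma 8, setting these $w_j$ to zero one at a time changes the probability of $E$ by at most $M(4b+1)2^{-b/2}$.

The resulting vector $w$ depends only on $c_1,\dots,c_t$. So $c_{t+1},\dots,c_M$ are now uniform and independent of $(X,\Pi)$. The event $E$ requires either $\hat c=c_M$ or an opened index of the form $(t',c_{t'},\iota)$ with $t'>t$. By Lemma 7, this has probability at most $(1+2^{b/2})2^{-b}$.

Summing over $t$ and using $M\le2^{b/8}$ proves the lemma. ∎

### 6. Completing the Proof

**The case $m\ge4$.** Blank records have loss 0. A live record $z$ of agent $i$ has loss
$$x\mapsto\theta G_i\,\frac aL\,F_z(Lx/a),$$
where $\theta=b^{-O(1)}$ is chosen below. Suppose (4) and the conclusions of Lemma 6 hold. We check Assumptions 1 and 2.

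- *Smoothness.* The constant of $f_i$ is at most $\theta b^{O(1)}\hat g_iL/a\le\theta b^{O(1)}L$.
- *Gap.* It is at most $\theta b^{O(1)}\alpha'aM/L\le\theta b^{O(1)}\Delta$, because $M\le m\le\frac43L\Delta/(\alpha'a)$.
- *Heterogeneity.* It is at most $\theta^2b^{O(1)}N^{-1}\sum_i\hat g_i^2\le\theta^2b^{O(1)}a\alpha'\le\theta^2b^{O(1)}\kappa^2$.
- *Variance in $\mathcal B$.* It is at most $\theta^2b^{O(1)}(G_i\sigma_i)^2$, and $G_i\sigma_i\le\xi_i$.
- *Variance in $\mathcal A$.* Put $n_i=D_is_i(a)\le\xi_i+\xi_i^2/a$, so that $n_i\min\{n_i,a\}\le4\xi_i^2$. If $p_i=1$, the variance is at most $\theta^2b^{O(1)}(G_i\sigma_i)^2$, and $G_i\sigma_i\le n_i\le a$. If $p_i<1$, it is at most $\theta^2b^{O(1)}G_i\hat g_i$, with $G_i=n_i$ and $\hat g_i\le\min\{n_i,ba\}$. Both bounds are at most $\theta^2b^{O(1)}\xi_i^2$.

A small enough $\theta=b^{-O(1)}$ therefore makes both assumptions hold.

Put $s=\hat g/(|\mathcal B|\alpha')\in[1/2,3b]$. By Lemma 6(i),
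$$\nabla\mathcal F(x)=\theta\alpha'\frac{|\mathcal B|}N\Big[(s\nabla F^A_X+\nabla F_H^B)(Lx/a)+e(x)\Big],\qquad\|e(x)\|\le \frac{b^{O(1)}}{\sqrt P}.$$
For large $P$, Lemma 6(ii) gives $\|\nabla\mathcal F(\hat x)\|\ge\alpha b^{-O(1)}$ unless the signs of station $M$'s register in $\hat x$ equal $c_M$. By Lemma 9, that exception has probability $o(1)$.

**The case $m<4$.** Now $I_A\le8d/P+1$. Take $X\sim\mathcal N(0,I_d)$, $v=X/\sqrt d$ and $H=0$. Every record has loss $\frac L2\|x\|^2$, and a live record $z$ of $i\in\mathcal A$ has the additional term $-\theta G_i\langle z,x\rangle/\sqrt d$.

With probability $1-o(1)$, we have $1/2\le\|v\|\le2$, and every such $z/\sqrt d$ is within $2\sigma_i$ of $v$. On (4), the variance and heterogeneity estimates above still apply. The smoothness constant is $L$, and the gap is $O((\theta b\alpha')^2/L)\le\Delta$. Furthermore,
$$\nabla\mathcal F(x)=Lx-\theta(\hat g/N)(v+e),\qquad\|e\|\le2/\sqrt P .$$

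So $\|\nabla\mathcal F(\hat x)\|\le\theta\alpha'/32$ forces an angle of at most $30^\circ$ between $\hat x$ and $X$. For an independent copy of $X$, this has probability at most $\exp(-3d/8)$. The log-Sobolev inequality gives $I(X;\Pi)\le I_A/2$. By the Donsker–Varadhan inequality, the probability for $X$ itself is at most $(4/d)(I_A/2+1)=o(1)$.

In both cases, with probability at least $1/20-o(1)$, the datasets satisfy Assumptions 1–2 and $\|\nabla\mathcal F(\hat x)\|\ge\alpha b^{-O(1)}$. By averaging, some fixed admissible datasets give this bound with probability at least $1/100$. ∎

## Appendix D: Proof of Corollary 1

(a) Let $h(a)=s(a)^2(1+L\Delta/(\alpha a))$, where $s$ is the common value of the $s_i$. The function $h$ increases while $s(a)=a$ and decreases afterwards, with its peak at $a\asymp\xi/\sqrt D$. Also $h(2a)\asymp h(a)$.

For $a\ge2\alpha$, at least half of the agents lie outside $\mathcal S(a)$. Hence $\Psi(\alpha)\asymp d\,h(a_0)/(N\epsilon^2\alpha^2)$, where $a_0$ is the point of $[\alpha,\kappa^2/\alpha]$ nearest to $\xi/\sqrt D$. Substituting gives both formulas.

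(b) Order the numbers $y_i=\xi_i/\sqrt{D_i\epsilon_i}$ decreasingly, so that $y_n\le N\bar y/n$.

For the upper bound, first let $a\le2N\alpha$. Then $s_i(a)/\epsilon_i\le2y_i^2/a$ and $L\Delta/(\alpha a)\ge1$. The sum in (1) is at most
$$\frac4{a^2}\sum_{n>N\alpha/a}\Big(\frac{N\bar y}n\Big)^4=O\Big(\frac{aN\bar y^4}{\alpha^3}\Big),$$
so this scale contributes $O(\Xi)$. For $a>2N\alpha$, the bound obtained at $a=2N\alpha$ still applies, because both $(\xi_i+\xi_i^2/a)/D_i$ and $L\Delta/(\alpha a)$ decrease in $a$.

For the lower bound, some $n$ satisfies $ny_n\ge N\bar y/(1+\ln N)$. Take $a=2N\alpha/n$, which lies in $[\alpha,\kappa^2/\alpha]$. At least $n/2$ of the first $n$ agents lie outside $\mathcal S(a)$, and each of them has $s_i(a)/\epsilon_i\ge\min\{a,y_n^2/a\}$. Therefore
$$\Psi(\alpha)\ge\min\Big\{\frac{L\Delta d}{N\alpha^2},\ \frac{L\Delta d\,(ny_n)^4}{16N^5\alpha^6}\Big\}\ge\min\Big\{1,\ \frac{\Xi}{16(1+\ln N)^4}\Big\}.\qquad∎$$
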